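\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\rn}[1]{\textsf{#1}}
\newcommand{\Sink}{\mathit{Sink}}
\newcommand{\note}{\medskip\noindent\emph{Note:}\enspace}

\title{On the Cost of Minimal Models\\ in Disjoint Enumeration Without Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disjoint model enumeration covers the models of a propositional formula by pairwise contradicting partial models. Enumerators with blocking clauses shrink each model they find, in the expectation that shorter models give a shorter list. We ask how long the list is if every model is shrunken to a prime implicant of the part of the formula not yet covered, and the solver makes the best possible choices.

For solvers that do not restart and work on the input variables only, it can be almost as long as the truth table. We construct CNF formulae over $n$ variables, of size $2^{O(\log^2 n)}$, which DPLL enumerates with $2^{O(\log^2 n)}$ cubes, but on which every such run emits $2^{n-O(\log^2 n)}$ total models. We also obtain gaps of $2^{O(\log^2 n)}$ against $2^{(1-\epsilon)n}$ for CNFs of polynomial size, and of polynomial against $2^{\Omega(\sqrt n)}$ for DNFs. The bounds for CNFs extend to dual model shrinking if the first decision is the last assumption. Suitable restarts remove all three gaps. In general, with well-chosen restarts and decisions, minimal models can match every ordered decision tree.
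\end{abstract}

\section{Introduction}
\label{sec:intro}

In \emph{disjoint model enumeration} we are given a propositional formula $F$ and have to list partial models such that every total model of $F$ extends exactly one of them. The list is a \emph{Disjoint Sum-of-Products (DSOP)} for $F$. Applications such as weighted model integration do expensive work for each entry, so the list should be short.

An enumerator with blocking clauses searches for a total model, removes literals from it, blocks the result, and continues. M\"ohle, Sebastiani, and Biere~\cite{MSB} formalize this procedure as a calculus based on conflict-driven clause learning (CDCL), in which literals are removed by \emph{dual reasoning}. Their calculus has no restart rule. After a model it backtracks and goes on from the current trail. They point out that their shrunken models need not be minimal, and propose further work on shortening them in view of small DSOPs.

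Minimal models are the ideal outcome of shrinking, and for a CNF they are easy to obtain. One drops literals as long as all original and blocking clauses stay satisfied, as in the procedure described by Masina et al.~\cite{Masina}. But a literal dropped from one model may reappear, with others, in the later ones.

\begin{example}[Short models cause long models]
\label{ex:small}
Let
\[
F=(\neg u\vee a\vee b\vee c)\wedge(\neg u\vee\neg a\vee\neg b\vee\neg c),
\]
and let $u$ be the first decision. An enumerator that keeps this literal can list the four cubes $u\,a\,\neg b$, $u\,b\,\neg c$, $u\,c\,\neg a$, and $\neg u$. However, $u$ is redundant in the first three, so minimal shrinking yields $a\,\neg b$, $b\,\neg c$, and $c\,\neg a$. These cubes reach into the branch $\neg u$, which has not been visited yet. They leave only $\neg u\,a\,b\,c$ and $\neg u\,\neg a\,\neg b\,\neg c$ of it, and neither can be shrunken.
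\end{example}

In Example~\ref{ex:small} the loss is one cube, and deciding $\neg u$ first avoids it. This leads to our question.
\begin{quote}
\emph{Suppose that shrinking always returns a minimal model, and that all decisions, learned clauses, and choices among minimal models are the best possible. How close does the enumerator get to a smallest DSOP?}
\end{quote}

We are not aware of earlier work on this question. The closest result is due to Bernasconi et al.~\cite{BCLP}. They give a function of seven variables whose smallest DSOP has six cubes, while a DSOP consisting of its prime implicants needs seven. They also design heuristics around the observation that selecting a cube fragments the cubes it intersects. The familiar exponential gap between DNF and DSOP, recalled in the same article, concerns functions that have no small DSOP at all. Masina et al.~\cite{Masina} show that CNF encodings can prevent short models from being found, and Spallitta et al.~\cite{SSB} restrict shrinking in order to dispense with blocking clauses. In both cases models are longer than they could be, whereas we study the harm done by models that are too short.

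For SAT solving, Li et al.~\cite{Li} separate the running times of several CDCL configurations with and without restarts. Zulkoski et al.~\cite{Zulkoski} separate two notions of backdoor by exploiting that a solver without restarts can visit assignments only in certain orders. We use a restriction of the same kind. Our bounds, however, count output cubes, and they hold even if every logical consequence is available to the solver for free.

\paragraph{Our contributions}
We show that without restarts the best run with minimal models can be exponentially longer than necessary. The results are stated for a calculus over the input variables which allows any decision heuristic and any sound propagation and backjumping. The following table gives the number of cubes for formulae over $n$ variables, with minimal models in both columns. Here $\epsilon>0$ is an arbitrarily small constant.
\begin{center}\small
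\begin{tabular}{llll}
\toprule
Formula & Some run & Every run & \\
 & with restarts & without restarts & \\
\midrule
DSOP of polynomial size & $O(n^{2.5})$ & $2^{\Omega(\sqrt n)}$ & Thm.~\ref{th:sink}\\
Decision tree of depth $O(\log^2 n)$ & $2^{O(\log^2 n)}$ & $2^{n-O(\log^2 n)}$ & Thm.~\ref{th:parity}\\
CNF of polynomial size & $2^{O(\log^2 n)}$ & $\geq 2^{(1-\epsilon)n}$ & Thm.~\ref{th:cnf}\\
\bottomrule
\end{tabular}
\end{center}
No run has more than $2^n$ cubes, so the exponent in the second row is optimal up to the lower-order term. Plain DPLL enumerates the same formulae with $2^{O(\log^2 n)}$ cubes.

These lower bounds need much less than minimality. It suffices that the first decision is dropped whenever it is redundant. On CNFs, the dual shrinking of~\cite{MSB} has this property if the first decision is assumed last (Proposition~\ref{prop:dual}). If only one given static heuristic has to be defeated, the gap for minimal models becomes polynomial against $2^n/n^{O(1)}$, with or without restarts (Theorem~\ref{th:static}). On the positive side, if restarts and decisions can be chosen freely, then minimal models need no more cubes than any ordered decision tree has accepting paths (Theorem~\ref{th:ordered}).

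\paragraph{Structure of the paper}
Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:formal} presents the calculus and relates it to dual shrinking. Enumeration with restarts is treated in Section~\ref{sec:restarts}. In Section~\ref{sec:traps} we build formulae on which the enumerator is forced to carry out a prescribed computation, and in Section~\ref{sec:lower} we derive the lower bounds from them. We discuss the results in Section~\ref{sec:discussion} and conclude in Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Cubes and Decision Trees}

Let $V$ be a set of $n$ variables. We write $V(\cdot)$ for the variables of a literal or of a collection of literals, and $0$ and $1$ for false and true. Logarithms are binary. A \emph{cube} is a consistent conjunction of literals, also viewed as a set of literals. It \emph{covers} the total assignments that satisfy it. In the proofs, a model is always a total assignment.

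A cube $m$ is an \emph{implicant} of $F$ if $m\models F$. A literal $\ell$ is \emph{redundant} in an implicant $m$ if $\ell\in m$ and $m\setminus\{\ell\}\models F$. An implicant without redundant literals is \emph{prime}. A DSOP is a disjunction of pairwise contradicting cubes.

The paths to the $1$-leaves of a decision tree for $F$ form a DSOP for $F$. The negated paths to its $0$-leaves form a CNF for $F$. If the tree has depth $D$, both have at most $2^D$ members. A tree is \emph{ordered} if all paths read their variables according to one linear order. Variables may be skipped.

\subsection{Adjacency}

Two total assignments are \emph{adjacent} if they differ in exactly one variable. Two formulae are \emph{separated} if every model of one differs from every model of the other in at least two variables. The models of a cube are connected under adjacency. Hence an implicant of a disjunction of pairwise separated formulae is an implicant of one of them and contradicts all others.

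A formula $H$ is \emph{uniform on} $G$ if any two adjacent models of $G$ give $H$ the same value.

We use Gilbert's greedy construction of codes~\cite{Gilbert}. It yields at least $2^b/\sum_{i\leq r}\binom bi$ words of length $b$ with pairwise Hamming distance greater than $r$. For $1\leq r\leq b$, the sum is at most $(b+1)^r$ and at most $(eb/r)^r$.

\section{Formalizing Enumeration With Shrinking}
\label{sec:formal}

\subsection{Calculus}

A \emph{trail} is a sequence of literals over distinct variables, some of which are marked as decisions, written $\ell^d$. We denote by $I_0$ the longest prefix of the trail $I$ without decisions. A state is a pair $(M,I)$, where $M$ is the DSOP emitted so far. Its \emph{remainder} is $R=F\wedge\neg M$. The rules are shown in Figure~\ref{fig:rules}. A \emph{run} is a finite sequence of rule applications that starts in $(0,\varepsilon)$ and ends with \rn{End}. Its \emph{size} is the number of cubes emitted.

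\begin{figure}[ht]
\centering
\fbox{\begin{tabular}{@{}lll@{}}
\rn{Dec}: & $(M,I)\leadsto(M,I\ell^d)$ & if $V(\ell)\notin V(I)$\\[4pt]
\rn{Imply}: & $(M,JK)\leadsto(M,J\ell)$ & if $V(\ell)\notin V(J)$, $R\wedge J\models\ell$, and\\
 & & $K$ is empty or starts with a decision\\[4pt]
\rn{Emit}: & $(M,I)\leadsto(M\vee m,I)$ & if $I$ is total, $m\subseteq I$, and $m\models R$\\[4pt]
\rn{Restart}: & $(M,I)\leadsto(M,I_0)$ & \\[4pt]
\rn{End}: & $(M,I)\leadsto M$ & if $R\equiv0$
\end{tabular}}
\caption{Rules for disjoint enumeration. Rule \rn{Imply} covers propagation, backjumping after a conflict, and backtracking after a model.}
\label{fig:rules}
\end{figure}

We call a run
\begin{itemize}
\item \emph{minimal} if every emitted cube is a prime implicant of the current remainder;
\item \emph{eager} if, in every application of \rn{Emit}, the first decision of $I$ (if any) is not redundant in the implicant $m$ of $R$;
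\item \emph{restart-free} if it does not use \rn{Restart};
\item \emph{persistent} if any two of its trails that have the same prefix $I_0$ and contain a decision have the same first decision.
\end{itemize}
Every minimal run is eager. Every restart-free run is persistent, because $I_0$ never becomes shorter and \rn{Imply} can remove the first decision only by extending $I_0$.

A \emph{static heuristic} is a fixed sequence of $n$ literals over distinct variables. A run follows it if each decision is the first literal of the sequence whose variable is unassigned. Such a run is persistent even if it restarts.

\subsection{Example}

The minimal run of Example~\ref{ex:small} is restart-free. The table lists the trail at each application of \rn{Emit}. The other steps before \rn{End} use \rn{Dec} and \rn{Imply}.
\begin{center}
\begin{tabular}{cll}
\toprule
Model & $I$ & $m$\\
\midrule
1 & $u^d\,a^d\,\neg b^d\,c^d$ & $a\,\neg b$\\
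2 & $u^d\,a^d\,b\,\neg c$ & $b\,\neg c$\\
3 & $u^d\,\neg a\,c\,b^d$ & $c\,\neg a$\\
4 & $\neg u\,a^d\,b\,c$ & $\neg u\,a\,b\,c$\\
5 & $\neg u\,\neg a\,\neg b\,\neg c$ & $\neg u\,\neg a\,\neg b\,\neg c$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Relation to Existing Enumerators}

Consider the calculus for irredundant enumeration of~\cite{MSB} on a CNF all of whose variables are relevant. We let it block the whole shrunken model, as in Section~4 of that article. The original, learned, and blocking clauses together are then equivalent to $R$. Its decisions are instances of \rn{Dec}, and its rules \rn{Unit} and \rn{Back0} are instances of \rn{Imply}. Its rule \rn{Back1} is \rn{Emit} followed by \rn{Imply}, and its end rules are \rn{End}, possibly preceded by \rn{Emit}. Each of its executions is therefore a restart-free run.

\note
The same holds if $F$ is not in CNF and is encoded with Tseitin variables whose values follow from the input variables by unit propagation. The rules of~\cite{MSB} then decide only input variables and always flip a decision when backtracking, so the Tseitin literals can be deleted from the trail. A backjump that asserts a Tseitin literal would amount to a restart and is not covered. This issue does not arise for CNF inputs.

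\medskip
Dual shrinking keeps a Tseitin encoding $N$ of $\neg F\vee M$. For a CNF $F$, it has a variable for each clause of $F$, stating that the clause is false, and a variable for each cube of $M$, stating that the cube is true. It requires one of these variables to be true. A second solver assumes the literals of the total model in $N$ and returns the assumptions involved in the resulting conflict.

\begin{proposition}
\label{prop:dual}
Let $F$ be a CNF without valid clauses. Suppose that the second solver asserts its assumptions one at a time, propagates exhaustively after each, and stops at the first conflict. If the first decision is asserted last, the run is eager.
\end{proposition}
\begin{proof}
Let $I$ be the total model, $\ell$ its first decision, and $I'$ the result of flipping $\ell$. If $I'$ is not a model of $R$, then $\ell$ is not redundant in any $m\subseteq I$.

Otherwise both $I$ and $I'$ satisfy $R$. Then $I\setminus\{\ell\}$ makes a literal true in every clause of $F$ and a literal false in every cube of $M$. Unit propagation sets all the variables described above to false. A conflict therefore occurs before $\ell$ is asserted, and $\ell$ is not returned.
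\end{proof}

Our point of comparison is DPLL-style enumeration, in which a model is shrunken only by cutting off the end of the trail (see also~\cite{SSB}).

\begin{proposition}
\label{prop:dpll}
If $F$ has a decision tree with $s$ leaves labeled $1$, then there is a restart-free run of size $s$ in which every emitted cube is a prefix of the trail.
\end{proposition}
\begin{proof}
Traverse the tree depth-first, entering the first child of each node by \rn{Dec}. At a $1$-leaf, complete the trail by decisions and emit the path to the leaf. After any leaf, the subtree below the last decision on its path is exhausted, so \rn{Imply} can flip that decision. If there is no such decision, \rn{End} applies.
\end{proof}

\section{Minimal Models With Restarts}
\label{sec:restarts}

A \emph{prime sequence} for $F$ is a sequence $m_1,\dots,m_s$ with disjunction equivalent to $F$ in which each $m_i$ is a prime implicant of $F\wedge\neg m_1\wedge\dots\wedge\neg m_{i-1}$.

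\begin{proposition}
\label{prop:seq}
Every prime sequence is the output of a minimal run with restarts. The concatenation of prime sequences for pairwise separated formulae is a prime sequence for their disjunction.
\end{proposition}
\begin{proof}
To emit $m_i$, choose a model $x$ covered by it, restart, and decide the unassigned literals of $x$. Since $x$ satisfies the remainder and all earlier remainders, it agrees with $I_0$. It would also agree with any literal propagated between these decisions.

For the second claim, the remainders of the separated formulae stay separated. If dropping a literal from $m_i$ gave an implicant of their disjunction, this would be an implicant of the one containing $m_i$, in which $m_i$ is prime.
\end{proof}

The next proof splits a formula into the common part of two cofactors and their two differences. This split is familiar from the recursive computation of prime implicants and irredundant covers~\cite{CM,Minato}.

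\begin{theorem}
\label{th:ordered}
If $F$ has an ordered decision tree with $s$ leaves labeled $1$, then it has a prime sequence of length at most $s$, and hence a minimal run with restarts of size at most $s$.
\end{theorem}
\begin{proof}
We use induction on the number of variables. For none the claim is trivial. Let $z$ be the last variable of the order, let $F_0$ and $F_1$ be the cofactors of $F$ for $\neg z$ and $z$, and put
\[
H_*=F_0\wedge F_1,\qquad H_0=F_0\wedge\neg F_1,\qquad H_1=F_1\wedge\neg F_0 .
\]
Turn every node that reads $z$ into a leaf. At each leaf of the resulting tree, $F$ restricts to $0$, $1$, $\neg z$, or $z$, and at most $s$ leaves are of the last three kinds. Labeling only the leaves of one of these kinds by $1$ gives an ordered tree for $H_*$, $H_0$, or $H_1$, respectively. By induction, the three formulae have prime sequences of total length at most $s$.

We start with the sequence for $H_*$. As long as $M$ does not mention $z$, a cube not mentioning $z$ implies $F\wedge\neg M$ if and only if it implies $H_*\wedge\neg M$. So these cubes are prime in the remainder of $F$. After them the remainder is $(\neg z\wedge H_0)\vee(z\wedge H_1)$, and its two disjuncts are separated. We add $\neg z$ to the cubes for $H_0$ and $z$ to the cubes for $H_1$, and apply Proposition~\ref{prop:seq}.
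\end{proof}

\note
An ordered binary decision diagram unfolds into an ordered tree. Hence, with restarts, minimal models can match the DSOP formed by its accepting paths under the best variable order.

\section{Traps for Persistent Runs}
\label{sec:traps}

In Example~\ref{ex:small}, enumerating the branch $u$ subtracted its models from the branch $\neg u$. We now use this effect as a gate and compose such gates into trees.

\subsection{Difference Trees}

A \emph{difference tree} over a set of variables $Z$ is a rooted tree with ordered children in which every node $v$ is labeled by a formula $g_v$ over $Z$. The \emph{value} of a node $v$ with children $u_1,\dots,u_t$ is
\[
f_v=g_v\wedge\neg f_{u_1}\wedge\dots\wedge\neg f_{u_t},
\]
and the value of the tree is that of its root. The tree is \emph{rigid} if, for every node $v$ and each of its children $u_i$,
\begin{equation}
\label{eq:rigid}
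g_v\wedge\neg f_{u_1}\wedge\dots\wedge\neg f_{u_{i-1}}\quad\text{is uniform on}\quad f_{u_i}.
\end{equation}
Adding subtrees labeled by $0$ throughout affects neither the values nor rigidity. We therefore assume that the tree is the complete $t$-ary tree of height $h$, for some $t,h\geq1$. We call $(t,h)$ its \emph{shape} and put $L=th+1$.

A node at depth $j\geq1$ that is the $i$-th child of its parent has \emph{rank} $\rho(v)=(h-j)t+i$. The root has rank $L$. Thus ranks increase from left to right among siblings, and from children to parents. Let $A_v$ be the set of ranks on the path from the root to $v$, excluding the root. The set $A_v$ determines $v$, and $\rho(v)=\min A_v$ unless $v$ is the root. The sets of two distinct nodes of equal rank have equal size, so they differ in at least two elements.

\subsection{Traps}

A \emph{key} is a sequence $\sigma=(\ell_1,\dots,\ell_L)$ of literals over distinct variables. An \emph{address} is a cube $\alpha$ such that $V(\alpha)$, $V(\sigma)$, and $Z$ partition $V$. We place node $v$ at
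\[
\lambda_v=\alpha\wedge\bigwedge_{k\in A_v}\ell_k\wedge\bigwedge_{k\in\{1,\dots,L\}\setminus A_v}\neg\ell_k .
\]
The \emph{trap} of a rigid difference tree with key $\sigma$ and address $\alpha$ is
\[
G=\bigvee_v(\lambda_v\wedge g_v).
\]
For $0\leq k<L$, its \emph{stage} $k$ is
\[
G^k=\bigvee_{v:\ \rho(v)>k}\Bigl(\lambda_v\wedge g_v\wedge\bigwedge_{\substack{u\text{ child of }v\\ \rho(u)\leq k}}\neg f_u\Bigr).
\]
We have $G^0=G$, each stage implies the previous one, and $G^k\models\neg\ell_1\wedge\dots\wedge\neg\ell_k$. The last stage, $G^{L-1}=\lambda_{\mathrm{root}}\wedge f_{\mathrm{root}}$, is the \emph{core} of $G$. Its models falsify all literals of the key, including $\ell_L$.

\subsection{Proofs}

We first show that a trap advances by one stage while one branch is enumerated. We then show that a persistent run cannot leave this branch early.

\subsubsection{Invariant Within a Branch}

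\begin{proposition}
\label{prop:phase}
Let $F=G\vee F'$, where $G$ is a trap separated from $F'$, and let $1\leq k<L$. Consider a segment of a run at whose start $R\wedge G\equiv G^{k-1}$. Assume that every cube of the segment is emitted from a trail containing $\ell_k$, and that $\ell_k$ is not redundant in it. Then $G^k\models R$ in every state of the segment. In a state with $R\wedge G\wedge\ell_k\equiv0$ we have $R\wedge G\equiv G^k$.
\end{proposition}
\begin{proof}
Let $S$ be the set of models of $G^{k-1}\wedge\ell_k$. A node $v$ of rank at least $k$ has $k\in A_v$ exactly if its rank is $k$, and the children of such a node have smaller rank. So $S$ consists of the models of the formulae $\lambda_u\wedge f_u$ with $\rho(u)=k$.

For $x\in S$ let $x'$ result from flipping $\ell_k$. This moves $x$ from a node to its parent. Let $S^+$ be the set of those $x\in S$ for which $x'$ satisfies $G^{k-1}$. By the definition of the stages, the models of $G^{k-1}$ are partitioned into
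\begin{equation}
\label{eq:partition}
S,\qquad \{x'\mid x\in S^+\},\qquad\text{and the models of }G^k .
\end{equation}
Two adjacent members of $S$ belong to the same node $u$, since distinct nodes of rank $k$ differ in at least two key variables. Condition~\eqref{eq:rigid} for $u$ shows that both or neither are in $S^+$.

Let $m$ be a cube of the segment that covers a model of $G$. By separation $m\models G$, and so $m\models G^{k-1}$. As $\neg\ell_k\notin m$, the models of $m\wedge\ell_k$ form a nonempty connected subset of $S$. This subset is disjoint from $S^+$ or contained in it.

In the first case $\ell_k\in m$, since otherwise $m$ would cover some $x'$ outside $G^{k-1}$. So $m$ covers only members of $S\setminus S^+$.

In the second case, suppose that $\ell_k\in m$, and let $x$ be covered by $m$. Then $x'$ satisfies $G^{k-1}$. No earlier cube of the segment covers $x'$, because such a cube does not contain $\neg\ell_k$ and would cover $x$ as well. Hence $x'$ satisfies $R$. This holds for all $x$ covered by $m$, so $\ell_k$ is redundant in $m$, contrary to the assumption. Therefore $\ell_k\notin m$, and the models of $m$ come in pairs $x,x'$ with $x\in S^+$.

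By~\eqref{eq:partition}, no model of $G^k$ is covered in either case. Once all of $S$ is covered, so is every $x'$ with $x\in S^+$, and exactly $G^k$ is left of $G$.
\end{proof}

\subsubsection{Progress at Decision Level Zero}

Let $n\geq L$. A \emph{complete system} is a disjunction of pairwise separated traps of one shape and with satisfiable values, in which every key over $V$ occurs at least once.

\begin{proposition}
\label{prop:core}
On a complete system, every persistent eager run emits, among other cubes, a DSOP for the core of one of the traps.
\end{proposition}
\begin{proof}
We show by induction on $k=0,\dots,L-1$ that the run reaches a state with a trail $\neg\ell_1\dots\neg\ell_k$ without decisions such that $R\wedge G\equiv G^k$ for \emph{every} trap $G$ whose key begins with $\ell_1,\dots,\ell_k$. For $k=0$ this is the initial state.

Assume that the claim holds for $k-1$, where $k<L$, and let $J=\neg\ell_1\dots\neg\ell_{k-1}$. For each literal $\ell$ unassigned by $J$, some key begins with $\ell_1,\dots,\ell_{k-1},\ell$. The core of its trap provides a model of $R\wedge J\wedge\neg\ell$. So neither \rn{Imply} nor \rn{End} applies. The trail $J$ is not total, and \rn{Restart} has no effect on it. Hence the next change of state is a decision, which we name $\ell_k$.

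Consider the longest segment from here on in which $I_0=J$. By persistence, all its cubes are emitted from trails with first decision $\ell_k$. By eagerness, Proposition~\ref{prop:phase} applies to every trap whose key begins with $\ell_1,\dots,\ell_k$. The cores of all these traps thus stay in the remainder throughout the segment. In particular \rn{End} does not apply, and the segment is ended by an application of \rn{Imply} that yields a trail $J\ell$ with $R\wedge J\models\ell$.

These cores imply $J\wedge\neg\ell_k$, so $\ell\neq\ell_k$. If $V(\ell)\neq V(\ell_k)$, then some key begins with $\ell_1,\dots,\ell_k,\ell$, because $k+1\leq L$. Its core implies $J\wedge\neg\ell$, which is again impossible. Therefore $\ell=\neg\ell_k$, that is, $R\wedge J\wedge\ell_k\equiv0$. For the traps under consideration we have $G^{k-1}\models J$, and so $R\wedge G\wedge\ell_k\equiv0$. Proposition~\ref{prop:phase} gives $R\wedge G\equiv G^k$, which completes the induction.

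For $k=L-1$ we obtain a trap of which exactly the core is left. By separation, the later cubes that cover its models are implicants of this core. They form a DSOP for it.
\end{proof}

\subsubsection{Existence of Complete Systems}

The enumerator may also decide variables that occur in addresses. The addresses must therefore remain apart after the key variables are removed from them.

\begin{proposition}
\label{prop:addr}
Let $b=(3L+1)\lceil\log 2n\rceil$, assume $b+L<n$, and let $B\subseteq V$ have size $b$. Every key $\sigma$ can be given a cube $\alpha_\sigma$ with $V(\alpha_\sigma)=B\setminus V(\sigma)$ such that these cubes are pairwise separated.
\end{proposition}
\begin{proof}
There are at least $2^b/(b+1)^{2L+1}\geq(2n)^L$ assignments to $B$ with pairwise distance at least $2L+2$. Give each key its own and delete the variables of the key from it. Two of the resulting cubes still contradict each other in at least two variables.
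\end{proof}

This leaves the set $Z_\sigma=V\setminus(B\cup V(\sigma))$ of at least $n-b-L$ variables for the key $\sigma$. Any choice of rigid trees of shape $(t,h)$ over the sets $Z_\sigma$, with satisfiable values, now gives a complete system of at most $(2n)^L$ traps.

\section{Minimal Models Without Restarts}
\label{sec:lower}

It remains to find rigid trees with simple labels whose value needs many cubes. Throughout this section $n$ is sufficiently large. Recall that a bound for persistent eager runs holds in particular for restart-free minimal runs.

\subsection{Formulae With a Polynomial DSOP}

One subtraction is enough if we use the sink function of Chattopadhyay, Mande, and Sherif~\cite{CMS}. It has a variable for the orientation of each edge of the complete graph on $r\geq4$ vertices. The cube $T_i$ states that all $r-1$ edges at vertex $i$ point to $i$. These cubes contradict each other pairwise, and $\Sink_r=T_1\vee\dots\vee T_r$.

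\begin{proposition}
\label{prop:sink}
Each $T_i$ is a prime implicant of $\Sink_r$. Every DSOP for $\neg\Sink_r$ has at least $2^{r-1}$ cubes.
\end{proposition}
\begin{proof}
Drop the edge $\{i,j\}$ from $T_i$. Directing this edge to $j$, and some other edge away from $j$, gives an orientation without a sink. So $T_i$ is prime.

An implicant of $\neg\Sink_r$ contradicts all $T_i$, and each literal contradicts at most one. It therefore has at least $r$ literals and covers at most a fraction $2^{-r}$ of all assignments. The fraction to be covered is $1-r2^{1-r}\geq1/2$.
\end{proof}

\begin{theorem}
\label{th:sink}
There is a DSOP $F$ over $n$ variables with $O(n^{2.5})$ cubes such that
\begin{enumerate}
\item[(i)] some minimal run with restarts has size $O(n^{2.5})$, and
\item[(ii)] every persistent eager run has size at least $2^{\lfloor\sqrt n\rfloor-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
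Take the shape $(1,1)$, so that $L=2$, and the addresses of Proposition~\ref{prop:addr}. For $r=\lfloor\sqrt n\rfloor$ we have $\binom r2\leq|Z_\sigma|$. Label the root by $1$ and its child by $\Sink_r$ over variables from $Z_\sigma$. This tree is rigid and has value $\neg\Sink_r$. The resulting complete system $F$ is a DSOP with at most $4n^2(r+1)$ cubes. Claim~(ii) follows from Propositions~\ref{prop:core} and~\ref{prop:sink}.

In each trap, $\lambda_{\mathrm{root}}$ is prime because $\Sink_r$ is not valid. Followed by the cubes $\lambda_{\mathrm{child}}\wedge T_i$, it forms a prime sequence of length $r+1$. Proposition~\ref{prop:seq} gives~(i).
\end{proof}

\subsection{Formulae With a Shallow Decision Tree}

By nesting subtractions we can make the enumerator compute parity, which admits no partial model at all. The building block is the partition of $\{0,1\}^3$ into three edges and two points seen in Example~\ref{ex:small}. It is a standard example in the study of subcube partitions; see~\cite{Filmus}.

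\begin{proposition}
\label{prop:parity}
Let $j\geq1$ and $1\leq|Z|\leq2^j$. There is a rigid difference tree with value $\bigoplus_{z\in Z}z$ that has height at most $7j$ and at most $12$ children per node. Its root is labeled $1$, and every label is $0$ or a cube with at most two literals.
\end{proposition}
\begin{proof}
A \emph{constraint} on $A\subseteq Z$ prescribes the value of $\bigoplus_{z\in A}z$. The constraints on the empty set are the two constants. We show for all $j\geq0$ that the conjunction of any two constraints on disjoint sets of size at most $2^j$ is the value of a rigid tree of height at most $7j$, with the stated labels and number of children. For $j=0$ a single node suffices.

Write $\langle H_1,\dots,H_i\rangle$ for a node with label $1$ whose subtrees have the values $H_1,\dots,H_i$. If these values contradict each other pairwise, then~\eqref{eq:rigid} holds at this node, since the formula on its left is true on all models of the one on its right.

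Let $p_1,\dots,p_4$ be constraints on pairwise disjoint sets of size at most $2^j$. Writing conjunction as juxtaposition, consider the following three nodes and their values:
\begin{align*}
E_1&=\langle\neg p_4,\ p_1\neg p_2\,p_4,\ p_2\neg p_3\,p_4,\ p_3\neg p_1\,p_4\rangle
 &&\equiv(p_1p_2p_3\vee\neg p_1\neg p_2\neg p_3)\,p_4,\\
E_2&=\langle\neg p_1,\ E_1\rangle&&\equiv p_1\,\neg(p_2p_3p_4),\\
E_3&=\langle\neg p_1,\ E_2\rangle&&\equiv p_1p_2p_3p_4 .
\end{align*}
The children of $E_1$ contradict each other pairwise, and so do those of $E_3$. At $E_2$ we need $p_1$ to be uniform on $E_1$. This holds because $p_1$ and $p_2$ agree on all models of $E_1$, and flipping one variable cannot change both.

First let $p_4$ be the constant $1$. The subtrees required are then given by the induction hypothesis, and we obtain every conjunction of three constraints with height at most $7j+3$. Using these as subtrees for an arbitrary $p_4$, we obtain every conjunction of four with height at most $7j+6$.

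Now take two constraints on disjoint sets of size at most $2^{j+1}$, and split each set into two parts of size at most $2^j$. Of the $16$ ways to prescribe the parities of the four parts, $12$ violate at least one of the two constraints. The corresponding conjunctions contradict each other pairwise. A node with label $1$ and these $12$ children has the required value and height at most $7j+7$. This completes the induction.

Finally, take odd parity on $Z$ as one constraint and the constant $1$ as the other.
\end{proof}

For the rest of this section, let $t=12$, $h=7\lceil\log n\rceil$, and $L=th+1$. Then $n\leq2^L=n^{O(1)}$. A \emph{parity trap} is a trap of the tree from Proposition~\ref{prop:parity}, padded to shape $(t,h)$. It has two properties.
\begin{enumerate}
\item[(P1)] Its core has $2^{|Z|-1}$ models, no two of them adjacent. So the only DSOP for the core consists of $2^{|Z|-1}$ total models.
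\item[(P2)] It has a prime sequence of length at most $2^L$. Indeed, reading the address, then the key variables, and then the variables of the label gives an ordered decision tree with at most one $1$-leaf per node. There are at most $2^L$ nodes, and Theorem~\ref{th:ordered} applies.
\end{enumerate}

\begin{theorem}
\label{th:parity}
There is a formula $F$ over $n$ variables with a decision tree of depth $O(\log^2n)$, and hence with a CNF of size $2^{O(\log^2n)}$, such that
\begin{enumerate}
\item[(i)] some restart-free run that emits only prefixes of the trail has size $2^{O(\log^2n)}$,
\item[(ii)] some minimal run with restarts has size $2^{O(\log^2n)}$, and
\item[(iii)] every persistent eager run emits $2^{n-O(\log^2n)}$ total models.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F$ be the complete system of parity traps with the addresses of Proposition~\ref{prop:addr}. Here $b=O(\log^2n)$. An assignment to $B$ agrees with at most one address. The key variables of that trap then select at most one node, and at most two further variables decide its label. This gives a decision tree of depth at most $b+L+2$, and Proposition~\ref{prop:dpll} gives~(i).

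By (P2) and Proposition~\ref{prop:seq}, some minimal run has size at most $(2n)^L2^L$, which proves~(ii). By Proposition~\ref{prop:core} and (P1), every persistent eager run emits at least $2^{n-b-L-1}$ total models.
\end{proof}

\subsection{Static Heuristics}

The formula of Theorem~\ref{th:parity} has quasi-polynomial size only because it contains a trap for every key. If the heuristic is static and known, one trap is enough. That restarts are of no use to a static heuristic was observed for SAT solving by Li et al.~\cite{Li}.

\begin{theorem}
\label{th:static}
For every static heuristic over $n$ variables there is a formula $F$ with a decision tree of depth $O(\log n)$, ordered according to the heuristic, such that every minimal run following the heuristic emits at least $2^n/n^{O(1)}$ total models. This holds with or without restarts.
\end{theorem}
\begin{proof}
Let the heuristic be $\ell_1,\dots,\ell_n$. Let $F=G$ be the parity trap with key $\ell_1,\dots,\ell_L$ and empty address. It has a decision tree of depth at most $L+2$ in the required order.

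Order the total assignments lexicographically, with $\ell_i$ before $\neg\ell_i$. We claim that the trail $x$ in any application of \rn{Emit} is the first model $y$ of $R$. Otherwise, let $\ell$ be the first literal on the trail that is false in $y$, and let $J$ precede it. Since $y$ satisfies $J$ and all earlier remainders, $\ell$ was not added by \rn{Imply}. So $\ell$ is a decision $\ell_i$, and $J$ assigns the variables of $\ell_1,\dots,\ell_{i-1}$. But then $x$ is a model of $R$ that precedes $y$, a contradiction.

Suppose that $R\equiv G^{k-1}$ for some $1\leq k<L$. All models of $R$ falsify $\ell_1,\dots,\ell_{k-1}$. Hence all cubes are emitted from trails containing $\ell_k$ until $R\wedge\ell_k\equiv0$. By minimality and Proposition~\ref{prop:phase}, at that point $R\equiv G^k$. So the remainder eventually equals the core, and by (P1) the run emits $2^{n-L-1}$ total models after that.
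\end{proof}

\subsection{Generalization to CNFs of Polynomial Size}

A complete system can be described with few clauses if each address names its key. The difficulty is that a label depends on all key variables, while there are too many keys to have a clause for each. We overcome this with the color-coding technique of Alon, Yuster, and Zwick~\cite{AYZ}. A clause will refer to the colors of the key variables instead of their names.

\begin{theorem}
\label{th:cnf}
For every constant $0<\epsilon<1$ there is a CNF $F$ over $n$ variables with $n^{O(1)}$ clauses, the exponent depending on $\epsilon$, such that
\begin{enumerate}
\item[(i)] some minimal run with restarts has size $2^{O(\log^2n)}$, and
\item[(ii)] every persistent eager run emits at least $2^{(1-\epsilon)n}$ total models.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Colorings.}
A random map $V\to\{1,\dots,L\}$ is injective on a given set of $L$ variables with probability $L!/L^L\geq e^{-L}$. By a union bound, there is a family of at most $\lceil e^LL\ln n\rceil=2^{O(L)}$ such colorings that contains an injective one for each of these sets.

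\smallskip\noindent\emph{Types.}
Fix pairwise disjoint sets of variables $B,P_1,\dots,P_{L+1}$. The set $B$ has size $cL$ for an integer constant $c\geq3$ chosen below. Each $P_\beta$ consists of $L$ \emph{fields} of $\lceil\log2n\rceil+1+L$ variables. Partition $V\setminus B$ into $q=\lceil2L/\epsilon\rceil$ buckets of size at most $\lceil n/q\rceil$.

A \emph{type} $\tau$ consists of a coloring from the family, an index $\beta\leq L+1$, at most $L$ buckets, at most $L$ variables of $B$, and a truth value for each color. Let $W$ consist of the chosen variables and those in the chosen buckets, except for the variables of $P_\beta$. Let $\omega$ be the cube that gives each variable of $W$ the truth value of its color.

There are at most $2^{O(L)}(ec)^L$ types, where the hidden constant depends only on $\epsilon$. There are at least $2^{cL}/(ec)^{3L}$ assignments to $B$ with pairwise distance at least $2L+2$. We choose $c$ so large that each type can be given one of them as its own codeword.

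A key $\sigma=(\ell_1,\dots,\ell_L)$ \emph{fits} $\tau$ if its variables have distinct colors and $\neg\ell_k\in\omega$ for all $k$. Every key fits some type: choose a coloring injective on $V(\sigma)$, a set $P_\beta$ disjoint from $V(\sigma)$, buckets and variables that cover $V(\sigma)$, and the truth values that falsify the key.

\smallskip\noindent\emph{Traps.}
For every type $\tau$ and every key $\sigma$ that fits it, we take a parity trap with the following address.
\begin{itemize}
\item On $B\setminus W$ it agrees with the codeword of $\tau$.
\item On $W\setminus V(\sigma)$ it agrees with $\omega$.
\item Field $k$ of $P_\beta$ holds a binary name of $\ell_k$ with a parity bit. Among its other variables $y_{k,1},\dots,y_{k,L}$, exactly the one indexed by the color of $V(\ell_k)$ is true.
\end{itemize}
The remaining set $Z=V\setminus(B\cup W\cup P_\beta)$ depends only on $\tau$, and all traps of type $\tau$ use the same tree over $Z$. We have $|Z|\geq(1-\epsilon/2)n-O(\log^2n)$.

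Traps of different types are separated on $B$, since each address omits at most $L$ positions of its codeword. Distinct traps of the same type are separated on $P_\beta$. Hence their disjunction $F$ is a complete system of at most $2^{cL}(2n)^L$ traps. Claims~(i) and~(ii) follow as in Theorem~\ref{th:parity}.

\smallskip\noindent\emph{Clauses.}
Let $F_\tau$ be the disjunction of the traps of type $\tau$. Each of the $2^{cL}=n^{O(1)}$ assignments $a$ to $B$ is consistent with at most one $F_\tau$. So $F$ is the conjunction over all $a$ of an implication $a\to F_\tau$ or $a\to0$. It suffices to give each $F_\tau$ a CNF of polynomial size. An assignment satisfies $F_\tau$ if and only if
\begin{enumerate}
\item[(a)] it agrees with the codeword on $B\setminus W$, and $P_\beta$ encodes a key $\sigma$ that fits $\tau$;
\item[(b)] it agrees with $\omega$ on $W\setminus V(\sigma)$;
\item[(c)] the set $A=\{k\mid\ell_k\text{ is true}\}$ equals $A_v$ for some node $v$; and
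\item[(d)] it satisfies $g_v$ for this node.
\end{enumerate}

Condition (a) is a conjunction of conditions on single variables and on pairs of fields. Given (a), each color occurs in exactly one field. So (b) says, for all $w\in W$ and all $k$, that $w$ agrees with $\omega$ if field $k$ has the color of $w$ but names a literal of another variable. Condition (c) says that $\ell_L$ is false, that $A$ contains at most one of the $t$ ranks of each depth, and that it contains a rank of depth $j>1$ only together with one of depth $j-1$.

Each of these polynomially many conditions reads at most $2t$ fields, the variables named in them, and one further variable. We let it fail on an invalid field. It then has a decision tree of depth $O(\log n)$ and hence a CNF of polynomial size.

For (d), the root needs no clause, and every other label is a conjunction of at most two clauses. Take a non-root node $v$, a clause $C$ of $g_v$, a set $U$ of $|A_v|$ colors, and a literal $\ell$ with $\neg\ell\in\omega$. Let $\omega_U$ be the part of $\omega$ on the variables whose color is not in $U$. We add
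\begin{equation}
\label{eq:clause}
\Bigl((\text{field }\rho(v)\text{ names }\ell)\wedge\ell\wedge\omega_U\wedge\bigwedge_{k\in A_v,\ \gamma\notin U}\neg y_{k,\gamma}\Bigr)\to C .
\end{equation}
The premise is a conjunction of literals, so this is a clause. There are at most $2n4^L$ of them.

Given (a)--(c), we show that the premise holds for some $U$ and $\ell$ if and only if $A=A_v$. If $A=A_v$, take $\ell=\ell_{\rho(v)}$ and the colors of the $\ell_k$ with $k\in A_v$. Conversely, assume the premise. The $\ell_k$ with $k\in A_v$ have distinct colors in $U$, so they exhaust $U$. All other key literals have colors outside $U$ and are false under $\omega_U$. Thus $\rho(v)\in A\subseteq A_v$. By (c), $A$ also contains a rank of every positive depth smaller than that of $v$, so $A=A_v$. Hence the clauses~\eqref{eq:clause} express~(d).
\end{proof}

\section{Discussion}
\label{sec:discussion}

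Valid clauses can be deleted from the CNFs of Theorems~\ref{th:parity} and~\ref{th:cnf}. By Proposition~\ref{prop:dual}, both lower bounds then apply to the dual shrinking of~\cite{MSB} without any extra minimization, provided that the first decision is assumed last. This order looks attractive, since it removes the first decision whenever the other literals suffice. On our formulae it makes every decision heuristic and every learning scheme fail.

Stronger reasoning is of no help, because \rn{Imply} already admits every implied literal. Partial restarts that keep the first decision are of no help either, since the proof of Proposition~\ref{prop:core} does not depend on how the trail changes after that decision. What the solver lacks is the ability to abandon its first branch while that branch still has models. This ability is not sufficient by itself, even if it is used to find a globally shortest model in every step.

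\begin{example}[Shortest model first]
Let $r\geq4$ and $F=\Sink_r\vee Q$, where $Q=u_1\wedge\dots\wedge u_r$ has fresh variables. The cube $Q$ and the cubes $T_i\wedge u_1\wedge\dots\wedge u_{j-1}\wedge\neg u_j$ form a DSOP of size $r^2+1$.

Every implicant $m$ of $F$ implies $Q$ or $\Sink_r$, as these have no variable in common. Suppose that $m\models\Sink_r$ is consistent with exactly $s\geq2$ of the cubes $T_i$. It leaves the edges among these $s$ vertices unassigned, so each such $T_i$ covers at most a fraction $2^{1-s}$ of $m$. This forces $s=2$, and $m$ must contain the other $2(r-2)\geq r$ literals of the two cubes.

So the $T_i$ are the only implicants with fewer than $r$ literals. An enumerator that always emits a shortest implicant of the remainder starts with them and is left with $Q\wedge\neg\Sink_r$. By Proposition~\ref{prop:sink}, it needs at least $2^{r-1}$ further cubes.
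\end{example}

Our formulae are designed for the worst case, and we make no claim about the effect of shrinking on benchmarks. They show that the length of the individual models gives no guarantee on their number.

\section{Conclusion}
\label{sec:conclusion}

We asked how close the best disjoint enumeration with minimal models comes to a smallest DSOP. For enumerators that do not restart and work on the input variables, the worst-case ratio over $n$ variables is $2^{n-O(\log^2n)}$. It is exponential also if the optimum is polynomial, and if the input is a CNF of polynomial size. Dropping the first decision whenever possible is enough to cause this. With freely chosen restarts and decisions, minimal models are harmless on all these formulae and on every formula with a small ordered decision tree.

We leave two questions open. We do not know whether every formula has a prime sequence whose length is polynomial in $n$ and the size of its smallest DSOP, that is, whether restarts can always make up for minimality. We also do not know whether a formula with a decision tree of polynomial size can force exponential output on all restart-free minimal runs. Theorem~\ref{th:static} achieves this for each static heuristic separately.

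\end{document}
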